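\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{The Optimal Violation Rate in Decentralised Norm Monitoring with Public Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alechina, Halpern, Kash and Logan showed that scrip can induce the members of a large multi-agent system to check one another's posts for norm violations. For deliberate violations, they obtain an approximate equilibrium with a small violation probability, and show that in an exact equilibrium this probability cannot be zero. We determine how small it can be in exact equilibrium, over all mechanisms and strategies that use only public information. Let a good post be worth $1$, let a check cost $\alpha$, and let $H\approx 1/(1-\delta)$, where $\delta$ is the discount factor. If the agents are to obtain a fixed total utility $w$ per round, with $0<w<1-\alpha$, then the least possible violation rate is $w^{(1+o(1))H\ln H}$ as $H$ and the number of agents grow. For $1-\alpha<w<1$ it is $\Theta(1/H)$. The first rate is attained by a scrip mechanism that \emph{refunds} the fee of an agent who is caught. With as few as three patient agents, this mechanism has violation rate $H^{-\Omega(H)}$, and a variant has no violations at all in an $\epsilon$-Nash equilibrium with $\epsilon=H^{-\Omega(H)}$. The guarantees hold against individual deviations, including shirking by monitors and rejoining under a new identity, but not against coalitions.
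\end{abstract}

\section{Introduction}

A multi-agent system (MAS) that lets its members post content usually has norms about what may be posted. Checking posts takes effort, and fines are hard to collect when an offender can discard its identity. \citet{AHKL16,AHKL18}, henceforth AHKL, proposed that the members do the checking and be paid in \emph{scrip}, that is, in tokens whose only use is to buy the right to post.

AHKL give three theorems. If bad posts are accidents, then a large system of patient agents has an $\epsilon$-Nash equilibrium in which all of them are stopped. If bad posts are deliberate, no exact equilibrium stops all of them, since nobody will pay to look for offences that nobody attempts. Finally, in the deliberate case, any positive target for the violation probability can be met in an $\epsilon$-Nash equilibrium, again with enough agents and enough patience. These results do not say how low the violation rate can be for a given discount factor $\delta$. The AHKL mechanism publishes a fixed fraction of posts unchecked, and we shall see that this forces a rate of order at least $1-\delta$ in an exact equilibrium in public strategies.

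We show that much lower rates are possible, and find the best one. Write $H\approx 1/(1-\delta)$ for the agents' effective horizon and $\alpha$ for the cost of a check, in units where a good post is worth $1$. We consider \emph{public} mechanisms and strategies, which act only on what everyone has seen. Among their exact equilibria with welfare at least a fixed $w$ per round, the least violation rate $\nu^*(w)$ satisfies
\[
\nu^*(w)=
\begin{cases}
w^{(1+o(1))H\ln H} & \text{if } 0<w<1-\alpha,\\
\Theta(1/H) & \text{if } 1-\alpha<w<1,
\end{cases}
\]
as $H$ and the number $n$ of agents tend to infinity, at any relative speed. This is our main result (Theorem~\ref{thm:main}).

The mechanism behind the first line checks almost every post, and returns the posting fee to an agent who is caught. Agents are then willing to submit the occasional bad post that keeps monitors at work. Refunds are worth something only if they can eventually be spent, so an agent who has collected very many must be allowed to publish unchecked. In a large system we can postpone this until the agent has been caught about $H\ln(1/w)$ times in close succession, where each catch has probability of order $1/H$. The lower bound shows that no public mechanism does essentially better.

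The construction strengthens AHKL's theorem on deliberate violations in several respects. The equilibrium is exact and remains so after every public history. It exists for every $n\ge3$ once agents are patient enough, and its violation probability is $H^{-\Omega(H)}$ in every round (Theorem~\ref{thm:upper}). Under AHKL's own solution concept, $\epsilon$-Nash equilibrium, violations can be eliminated altogether (Corollary~\ref{cor:eps}). We also give an exact counterpart of their theorem on accidental violations, and show that one secret bit per round defeats our lower bound. Throughout, agents are identical, their parameters are known, and deviations are unilateral.

\section{Incentivising Monitoring}

We use the posting game of AHKL, making explicit a monitor's option to shirk. There are $n$ agents. Round $t=0,1,\ldots$ proceeds as follows.
\begin{itemize}
\item A \emph{poster} $p^t$ is drawn uniformly, independently of the past. We call the round a \emph{turn} of this agent.
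\item If the mechanism admits the poster, it may submit a post. The post is good or bad, and other agents do not observe which.
\item The mechanism may appoint one other agent as \emph{monitor}. The monitor privately decides whether to \emph{check} the post, at cost $\alpha\in(0,1)$. Checking a bad post yields evidence, which the monitor may \emph{report} or withhold. A report cannot be made without evidence.
\item A reported post is discarded. The mechanism decides whether an unreported post is published.
\end{itemize}
In the \emph{inadvertent setting}, each post is bad independently with probability $b$, unknown to its author, and any published post gives its author utility $1$. In the \emph{strategic setting}, the author chooses the quality, and gets $1$ if a good post is published and $\kappa>1$ if a bad one is. There are no other utilities. A \emph{violation} is the publication of a bad post. At the end of a round, any agent may exchange its identity for a new one.

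Rounds last $1/n$ units of time. With $\gamma=\delta^{1/n}$, agent $i$ maximises the expectation of $U_i=\sum_t\gamma^tu_i^t$, where $u_i^t$ is its utility in round $t$. The \emph{horizon}
\[
H=\sum_{j\ge1}\frac{\gamma^j}{n}=\frac{\gamma}{n(1-\gamma)}
\]
is the expected discounted number of an agent's future turns. For every $n$ we have $\delta/(1-\delta)\le H\le 1/(1-\delta)$ and $1/\gamma=1+1/(nH)$. The \emph{welfare} and the \emph{violation rate} of a strategy profile are, respectively,
\[
(1-\gamma)\sum_i\E[U_i]
\qquad\text{and}\qquad
(1-\gamma)\sum_t\gamma^t\Pr[\text{violation in round }t].
\]

A \emph{public mechanism} may insert, around the steps of a round, finitely many public moves (messages, volunteering, payments, changes of identity) and public coin flips, each with finitely many outcomes. Its decisions can be any function of the \emph{public history}. This records everything except the quality of posts and the monitors' private decisions, which are revealed only through reports. A strategy is \emph{public} if each of its randomised choices depends only on the public history. In particular, a poster's later moves do not depend on the quality it chose, except through a report. The AHKL mechanism with public banking is public, as are its threshold strategies. A \emph{perfect public equilibrium} is a profile of public strategies that is a Nash equilibrium from the start of each round, after every public history \citep{FLM94}. Deviations need not be public.

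In our mechanisms, an agent's token balance equals the utility that it can expect in the future. Balances are real numbers. The next lemma is an instance of the promised-utility method of \citet{SS87} and \citet{APS90}.

\begin{lemma}\label{lem:ledger}
Suppose that each public history that starts a round determines nonnegative balances $x_1,\ldots,x_n$, bounded by a common constant. Write $x_i'$ for the balance of $i$ at the end of the round. Let $\sigma$ be a profile of public strategies such that, at every such history and for every $i$, if the others follow $\sigma$ then
\begin{equation}\label{eq:ledger}
\E[u_i+x_i'-x_i]\le \frac{x_i}{nH}
\end{equation}
whatever $i$ does, with equality if $i$ follows $\sigma$. Then $\sigma$ is a perfect public equilibrium. From any such history, $i$ expects utility $x_i/\gamma$, and the welfare is $\sum_ix_i/(nH)$.
\end{lemma}

\begin{proof}
Number the rounds from the given history. Since the others use public strategies, \eqref{eq:ledger} holds conditionally on all that $i$ has observed in earlier rounds. Hence $\gamma^t\E[u_i^t]\le\gamma^{t-1}\E[x_i^t]-\gamma^t\E[x_i^{t+1}]$. Balances are bounded, so summing over $t$ gives $\E[U_i]\le x_i^0/\gamma$, with equality under $\sigma$.
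\end{proof}

We call $u_i+x_i'-x_i$ the \emph{gain} of $i$ in the round. All our mechanisms divide the agents into \emph{members}, who hold tokens, and a nonempty queue of \emph{outsiders}, who hold none and are not admitted as posters. When a monitor is needed, it is the head of the queue. Initially, a uniformly random agent is the only outsider, and each member holds $L$ tokens, where $L$ is a parameter. To \emph{promote} the monitor is to make it a member with $L$ tokens. To \emph{draft} a member is to cancel its tokens and put it in the queue. New identities join the back of the queue with no tokens, in random order if there are several. A change of identity thus replaces $x_i'\ge0$ by $0$, so we can ignore it when checking \eqref{eq:ledger}.

\subsection{Unintentional Violation}\label{sec:inadvertent}

In the inadvertent setting, the supply of bad posts takes care of itself, and members can keep a constant balance. Let $L=(1-b-\alpha)H$. A member drawn as poster is admitted with probability $1$ if there is one outsider, and with probability $(1-b-\alpha)/(1-b)$ if there are several. The post goes to the monitor and is published unless reported. After a report, the monitor is promoted with probability $\alpha/(bL)$. If this empties the queue, a uniformly random agent other than the poster and the monitor is drafted.

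\begin{theorem}\label{thm:inadvertent}
In the inadvertent setting, let $n\ge3$ and $b(1-b-\alpha)H\ge\alpha$. It is a perfect public equilibrium of this mechanism for agents to submit when admitted, to check and report when monitoring, and to keep their identities. No violation occurs, and the welfare is $(1-1/n)(1-b-\alpha)$.
\end{theorem}

\begin{proof}
The hypothesis gives $\alpha/(bL)\le1$. A monitor's expected gain is $-\alpha+b\cdot\frac{\alpha}{bL}\cdot L=0$ if it checks and reports, $0$ if it does not check, and $-\alpha$ if it checks and withholds. Other outsiders gain $0$. An admitted poster gains $1-b$ in expectation by submitting and $0$ otherwise. With one outsider, a member is drafted with probability $\frac{n-2}{n}\cdot\frac{\alpha}{L}\cdot\frac1{n-2}=\frac{\alpha}{nL}$; with several, it is not drafted. In both cases its expected gain is $(1-b-\alpha)/n=L/(nH)$. Now apply Lemma~\ref{lem:ledger}.
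\end{proof}

\subsection{Strategic Violation}\label{sec:strategic}

From here on we work in the strategic setting. We start with what cannot be done. An agent's entire future is worth at most $\kappa H$, which limits the reward for a report. Let
\[
\beta_0=\min\{1,\ \alpha/(\kappa H)\}.
\]

\begin{lemma}\label{lem:floor}
Fix a public mechanism and a Nash equilibrium in public strategies. Let $h$ be a public history of positive probability at which a poster is about to choose the quality of its post, and let $\beta(h)$ be the probability that it chooses bad. Suppose that, given $h$, the post is published with positive probability. Then $\beta(h)\ge\beta_0$. Moreover, if $\beta(h)<1$, then the post is checked with positive probability.
\end{lemma}

\begin{proof}
We may assume $\beta(h)<1$. If the post were checked with probability zero, choosing bad at $h$ would raise the poster's utility and leave the distribution of the public history unchanged. So some monitor checks with positive probability at some history $h'$ of positive probability, later in the round. The moves between $h$ and $h'$ do not depend on the quality, so the post is still bad with probability $\beta(h)$.

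Let this monitor omit the check at $h'$ and otherwise play as before. Conditionally on its having intended to check, it saves $\alpha$, and a report turns into no report with probability at most $\beta(h)$. Its expected future utility after a report, discounted to this round, is at most $\kappa H$. After no report it is at least $0$, because that history has positive probability in equilibrium and an agent can guarantee $0$ by never checking again. Hence $\beta(h)\kappa H\ge\alpha$.
\end{proof}

In particular, a mechanism that publishes a fixed fraction of posts unchecked has $\Omega(1/H)$ violations per post in any such equilibrium. For the AHKL mechanism, the intended fraction is $1/\kappa$. The next theorem extends the AHKL impossibility result to all public mechanisms, including those that reward an agent for being caught, and makes it quantitative.

\begin{theorem}\label{thm:lower}
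Let $n\ge2$ and $0<w<1$. If a Nash equilibrium in public strategies of a public mechanism has welfare at least $w$, then its violation rate $\nu$ satisfies
\[
\nu\ \ge\ \frac{w}{\kappa(H+1)}\,\beta_0^{(H+1)\ln(1/w)+2}
\qquad\text{and}\qquad
\nu\ \ge\ \frac{w-(1-\alpha)}{\kappa}\,\beta_0 .
\]
\end{theorem}

The proof is in Section~\ref{sec:prooflower}. The idea is that, by Lemma~\ref{lem:floor}, an agent is content to submit only bad posts for its first $m$ turns. Once $m$ exceeds about $H\ln(1/w)$, later good posts cannot give the agent its equilibrium utility, so violations must make up the difference.

We now build a mechanism that matches the first bound. A post costs one token, which is refunded if the post is reported, so the poster is indifferent about quality. A report earns the monitor $L$ tokens, so checking is worthwhile if posts are bad with probability $\alpha/L$. For tokens to hold their value, they must earn interest at rate $1/H$, together with compensation for the risk of being drafted. We pay both as a dividend on the holder's own turns. Rich members are exempt from the draft, which keeps their dividend below the price of a post even when their balance is close to $H$. A balance therefore falls with each published post, and can climb far above $L$ only through repeated catches.

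Formally, fix $\lambda,\eta>0$ such that
\begin{equation}\label{eq:params}
\lambda+\alpha+3\eta\le1,\qquad L:=\lambda H\ge\max\{\kappa+1,\ 1/\eta\},
\end{equation}
and put
\[
\beta=\frac{\alpha}{L},\qquad k=(1+\eta)L,\qquad X=(1-\eta)H,\qquad
s=\left\lfloor\frac{\eta(n-2)}{1+\eta}\right\rfloor .
\]
The following notions refer to the state at the start of a round. A member $i$ is \emph{rich} if $x_i>k$. The state is \emph{crowded} if more than $s$ members are rich. A member $i$ is
\begin{itemize}
\item \emph{waiting} if $x_i<L$;
\item \emph{exceptional} if $x_i\ge L$ and either $x_i>X-1$ or the state is crowded;
\item \emph{ordinary} otherwise.
\end{itemize}
Let $A$ be the set of ordinary members and $D$ the set of members who are not rich. If $i\in D$ and there is exactly one outsider, let
\begin{equation}\label{eq:pi}
\pi_i=\frac{\beta}{n}\sum_{p\in A\setminus\{i\}}\frac{1}{|D\setminus\{p\}|};
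\end{equation}
otherwise let $\pi_i=0$. This will be the probability that $i$ is drafted in the round. The \emph{dividend} of $i$ is $d_i=(1/H+n\pi_i)x_i$.

The \emph{refund mechanism} works as follows. If the poster $p$ is an outsider, nothing happens. If it is a member, it receives $d_p$ tokens, and one of three rules applies.
\begin{enumerate}
\item A waiting poster is not admitted.
\item An exceptional poster is admitted and pays $\kappa$ tokens. Its post is published unchecked.
\item An ordinary poster is admitted and pays one token. Its post goes to the monitor and is published unless reported. After a report, the token is refunded and the monitor is promoted. If this empties the queue, a uniformly random agent in $D\setminus\{p\}$ is drafted.
\end{enumerate}
An admitted poster pays even if it submits nothing. Let $\sigma$ be the profile in which admitted posters always submit, ordinary posters choose bad with probability $\beta$, exceptional posters choose bad, monitors check and report, and nobody changes identity.

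\begin{theorem}\label{thm:upper}
Let $n\ge3$ and assume \eqref{eq:params}. Then $\sigma$ is a perfect public equilibrium of the refund mechanism, with welfare $(1-1/n)\lambda$. If $\theta\in(0,1)$ satisfies $\beta/\theta+\theta^\eta\le1$, then in every round the probability of a violation is at most
\begin{equation}\label{eq:bound}
\bar\nu=\theta^{H\ln\frac{X-1}{k+1}}+\left(\frac{11}{\eta}\,\theta^{\eta L-1}\right)^{\lceil\eta n/4\rceil}.
\end{equation}
For fixed $\alpha,\kappa,\lambda,\eta$ and large $H$, one can take $\theta=2\beta/\eta$, which gives $\bar\nu=H^{-\Omega(H)}$ uniformly in $n\ge3$.
\end{theorem}

The proof is in Section~\ref{sec:proofupper}. All violations come from rule~2, and this rule is used so rarely that asking the monitor to check those posts without pay costs it almost nothing.

\begin{corollary}\label{cor:eps}
Under the hypotheses of Theorem~\ref{thm:upper}, some public mechanism has an $\alpha(H+1)\bar\nu$-Nash equilibrium with no violations and welfare at least $(1-1/n)\lambda-\alpha\bar\nu$. In particular, for fixed $\alpha,\kappa,\lambda,\eta$ and every $\epsilon>0$, there is a $\delta_0<1$ such that this profile is an $\epsilon$-Nash equilibrium for all $\delta\ge\delta_0$ and all $n\ge3$.
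\end{corollary}

Here $\epsilon$ bounds the improvement that a deviation can make in $\E[U_i]$ itself, evaluated at the start of the game and without normalisation. The proof is also in Section~\ref{sec:proofupper}.

\subsection{Optimising Social Welfare}

A designer who cares about both the agents' utility and the damage from violations needs to know how one trades against the other. Let $\nu^*(w)$ be the infimum of the violation rate over all public mechanisms and all their Nash equilibria in public strategies with welfare at least $w$.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$, $\kappa>1$ and $w$. The following hold for all $n\ge n_0$ and $H\ge H_0$, where $n_0$, $H_0$ and the implied constants depend only on $\alpha$, $\kappa$ and $w$.
\begin{enumerate}
\item[(a)] If $0<w<1-\alpha$, then
\[
\ln\frac1{\nu^*(w)}=\ln(1/w)\,H\ln H+O\!\left(H+\frac{H\ln H}{\sqrt n}\right).
\]
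\item[(b)] If $1-\alpha<w<1$, then $\nu^*(w)=\Theta(1/H)$.
\end{enumerate}
In both cases, the upper bound on $\nu^*(w)$ is achieved by a perfect public equilibrium, and holds for the violation probability in each round.
\end{theorem}

The proof is in Section~\ref{sec:proofmain}. The dividing value $1-\alpha$ is the welfare obtained when every round produces a good post and a check. The AHKL mechanism aims at welfare $1-(1-1/\kappa)\alpha$, which falls under (b). At that welfare, then, order $1-\delta$ is the best possible rate, and the same order is available at any fixed welfare below $1$. A designer who accepts welfare just below $1-\alpha$ obtains the superexponentially small rate in (a).

\subsection{The Role of the Normative Organisation}

In our mechanisms, the organisation running the MAS maintains a ledger and flips public coins, and we assume that it does so reliably. It checks no posts, spends no utility and keeps no secrets. The last restriction matters for Theorem~\ref{thm:lower}. With secrets, one can use the planted errors of \citet{Rahman12} and \citet{TR19}.

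\begin{proposition}\label{prop:secret}
Suppose that in each round the organisation can send the poster a random bit that stays secret until the monitor has acted. Let $n\ge3$, and let $b\in(0,1)$ satisfy $b(1-b-\alpha)H\ge\alpha$. Then some mechanism for the strategic setting has an exact Nash equilibrium with no violations and welfare $(1-1/n)(1-b-\alpha)$.
\end{proposition}

\begin{proof}
Use the mechanism of Section~\ref{sec:inadvertent}, but with probability $b$ tell the admitted poster that the round is a test. Posts made in tests are never published. Let posters submit bad posts in tests and good posts otherwise. In a test, the poster gains $0$ whatever it does. Outside a test, it gains $1$ from a good post and $0$ from any other choice. The monitor faces a bad post with probability $b$. Expected gains are therefore as in Theorem~\ref{thm:inadvertent}, and the summation in Lemma~\ref{lem:ledger} applies unchanged.
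\end{proof}

\subsection{Open Systems and Robustness}

Our equilibria allow an agent to abandon its identity after any round. No rule needs to recognise a returning agent, and no agent is asked for tokens that it does not hold. We do assume that $n$ is fixed and that each agent has one identity at a time. The equilibria also rest on indifference, and so on exact knowledge of $\alpha$, $\kappa$ and $\delta$.

AHKL argue that their mechanisms resist coalitions, provided that agents are confined to the actions of their model. We make no such claim. Once a monitor can both shirk and talk privately to the poster, exact resilience to pairs is incompatible with publishing good posts.

\begin{proposition}
Consider a Nash equilibrium in public strategies of a public mechanism in which a good post is published with positive probability. Then some two agents, given a private channel, have a joint deviation that benefits one and does not harm the other.
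\end{proposition}

\begin{proof}
By Lemma~\ref{lem:floor}, with positive probability some agent $j$ checks a good post of some agent $i$. Let $i$ tell $j$ the quality of that post, and let $j$ skip the check if it is good. The distribution of the public history and the utility of $i$ are unchanged, while $j$ saves $\alpha$ with positive probability.
\end{proof}

\section{A Numerical Example}

The bound \eqref{eq:bound} is small for moderate parameters. Take $n=1000$, $H=100$ (so $\delta\approx0.99$), $\alpha=0.1$ and $\kappa=2$. With $\lambda=0.75$ and $\eta=0.05$ we have $L=75$, $\beta=1/750$, $k=78.75$ and $X=95$. The value $\theta=0.007$ is allowed, since $\beta/\theta+\theta^\eta<0.98$. The two terms of \eqref{eq:bound} are below $4\cdot10^{-36}$ and $10^{-46}$. So there is an exact equilibrium with welfare above $0.749$ and violation probability below $10^{-35}$ per round. By Lemma~\ref{lem:floor}, a public mechanism that publishes a fraction $1/\kappa$ of posts unchecked has at least $2.5\cdot10^{-4}$ violations per post in any exact equilibrium in public strategies.

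\section{Related Work}

The model and the question come from \citet{AHKL16,AHKL18}, who build on the analysis of scrip by \citet{FHK06}. We take from them the payment of monitors only for reports, and the funding of that payment by a random third agent. Their mechanisms keep the token supply fixed and are analysed through the stationary distribution of wealth. Ours let the supply vary, and we prove nothing about exact equilibria in their threshold strategies. Making newcomers work before they are served is the dues-paying idea of \citet{FR01}.

The difficulty of motivating a monitor who expects to find nothing is known in the blockchain literature as the verifier's dilemma \citep{LTKS15}. \citet{MF23} and \citet{opML24} compute mixed equilibria of one-shot verification games with monetary stakes. Lemma~\ref{lem:floor} is the repeated-game form of the verifier's incentive constraint in such games. The usual remedy is to test the monitor with deliberate errors whose presence is hidden from it \citep{Rahman12,TR19}; \citet{ZCZ24} combine such tests with peer prediction. Proposition~\ref{prop:secret} simply transfers this remedy to scrip. The refund mechanism also relies on deliberate bad posts, but it has no secret instruction or commitment by which to recognise them, and no money with which to reward them.

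\citet{BK03} and \citet{MMS08} prove folk theorems for repeated games with costly observation. These describe the payoffs attainable as $\delta\to1$, rather than the optimal rate at which undetected violations vanish. Rates of convergence for promised-utility mechanisms are studied by \citet{BGS19} and \citet{BJ24}, for allocation problems with private values. Blanchard and Jaillet find cases in which the welfare loss is exponentially small in $1/\sqrt{1-\delta}$. Their model has no hidden effort. We know of no earlier superexponential bound, or matching lower bound, for peer monitoring.

\section{Conclusion}

With public information and positive welfare, deliberate violations cannot be eliminated in exact equilibrium. In large systems of patient agents, however, their rate can be reduced to $w^{(1+o(1))H\ln H}$ at any fixed welfare $w\in(0,1-\alpha)$, and no further. We have not determined the rate at the boundary $w=1-\alpha$, or the best constant in the exponent for small $n$. It also remains open what private strategies can achieve in a public mechanism, and how much survives when agents have differing, privately known parameters.

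\section{Appendix: Proofs of Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:main}}

\subsection{The Lower Bound}\label{sec:prooflower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an agent $i$ and an integer $m\ge0$. Let $i$ deviate as follows. In each of its first $m$ turns, if it is to choose the quality at a history $h$ with $\beta(h)\ge\beta_0$, it chooses bad. In all other respects it follows the equilibrium. Write $\E'$ for expectation under this deviation. We need three facts.

First, along any play the deviation changes at most $m$ choices, each to an action that had probability at least $\beta_0$. So every finite play is at most $\beta_0^{-m}$ times as likely as in equilibrium. In particular, only histories of positive equilibrium probability occur.

Second, $\E'[U_i]=\E[U_i]$. At a history of positive probability in a Nash equilibrium, every action chosen with positive probability gives the same expected utility when followed by equilibrium play. Hence applying the deviation in the first $T+1$ rounds gives the same expected utility as applying it in the first $T$ rounds. Induct on $T$, and let $T\to\infty$ using discounting.

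Third, under the deviation no good post of $i$ is published in its first $m$ turns. Indeed, if $\beta(h)\ge\beta_0$ the post is bad, and if $\beta(h)<\beta_0$ it is not published, by Lemma~\ref{lem:floor}.

Let $\tau_j$ be the round of the $j$th turn of $i$. Then $\tau_j+1$ is a sum of $j$ independent geometric variables with parameter $1/n$, so
\[
\E'[\gamma^{\tau_j+1}]=\left(\frac{\gamma/n}{1-\gamma(1-1/n)}\right)^{j}=(1+1/H)^{-j}.
\]
Let $N_i=\sum_t\gamma^{t+1}\mathbf 1[\text{a bad post of $i$ is published in round }t]$. The three facts give
\[
\gamma\E[U_i]=\gamma\E'[U_i]\le\sum_{j>m}(1+1/H)^{-j}+\kappa\E'[N_i]
\le H(1+1/H)^{-m}+\kappa\beta_0^{-m}\E[N_i].
\]
Sum over $i$ and divide by $nH=\gamma/(1-\gamma)$. This yields
\[
w\le(1+1/H)^{-m}+\kappa\beta_0^{-m}\nu .
\]
Take $m=\lceil\ln(1/w)/\ln(1+1/H)\rceil+1$. Then $(1+1/H)^{-m}\le wH/(H+1)$, so $\nu\ge w\beta_0^m/(\kappa(H+1))$. Since $\ln(1+1/H)\ge1/(H+1)$, we have $m\le(H+1)\ln(1/w)+2$. This proves the first bound.

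For the second, we may suppose that a monitor decides before checking whether it would report evidence. Call a post \emph{screened} if it is checked by a monitor who would report. Let $B_t$ be the event that an unscreened post is published in round $t$. Outside $B_t$, the total utility in the round is at most $1-\alpha$, and on $B_t$ it is at most $\kappa$. Thus
\[
w\le1-\alpha+\kappa(1-\gamma)\sum_t\gamma^t\Pr[B_t].
\]
Condition on the history $h$ at which the quality is chosen. Whether the post is screened is independent of its quality, and an unscreened post is never reported. So $B_t$ is independent of the quality. If $\Pr[B_t\mid h]>0$, then $\beta(h)\ge\beta_0$ by Lemma~\ref{lem:floor}. A violation in round $t$ therefore has probability at least $\beta_0\Pr[B_t]$, and the second bound follows.
\end{proof}

\subsection{The Refund Mechanism}\label{sec:proofupper}

Assume $n\ge3$ and \eqref{eq:params}. Then $\eta<1/3$ and $(1+\eta)\lambda\le\lambda+\eta<1-\eta$. Together with $\eta L\ge1$, this gives
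\[
L+1\le k<X<H.
\]
We first show that the mechanism is well defined, then check incentives, and finally bound the probability of an exceptional poster.

\begin{lemma}\label{lem:invariant}
Whatever the agents do, at the start of every round each member has a balance in $[L-\kappa,X]$ and a dividend in $[0,1-\eta]$. Whenever a draft is called for, $D\setminus\{p\}$ is nonempty.
\end{lemma}

\begin{proof}
Suppose that there is one outsider and that $A$ is nonempty. The state is then not crowded, so for each $p\in A$,
\[
|D\setminus\{p\}|\ge n-2-s\ge\frac{n-2}{1+\eta}>0 .
\]
This proves the last claim. Since the sum in \eqref{eq:pi} has at most $n-2$ terms, it also gives $n\pi_i\le(1+\eta)\beta$. In all other states $\pi_i=0$.

We now induct on the round. The initial balances are in range. Suppose that the current ones are. A rich member has $d_i=x_i/H\le1-\eta$. Any other member has
\[
d_i\le\Bigl(\frac1H+(1+\eta)\beta\Bigr)k=(1+\eta)(\lambda+\alpha+\eta\alpha)\le(1+\eta)(1-2\eta)\le1-\eta .
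\]
A waiting poster therefore ends the round in $[x_p,L+1]$, an exceptional poster in $[L-\kappa,x_p]$, and an ordinary poster in $[L-1,X]$. A promoted monitor has $L$. Every other agent keeps its balance or becomes an outsider.
\end{proof}

\begin{lemma}\label{lem:eq}
The profile $\sigma$ satisfies the hypotheses of Lemma~\ref{lem:ledger}.
\end{lemma}

\begin{proof}
Balances lie in $[0,X]$ by Lemma~\ref{lem:invariant}. Suppose that everyone but $i$ follows $\sigma$.

If $i$ is the poster and a member, it cannot be drafted in this round. Apart from the dividend, its gain is as follows. If waiting, it gains $0$. If ordinary, it gains $1-1=0$ from a good post, $0$ from a bad post (which is reported and refunded), and $-1$ from no post. If exceptional, it gains $\kappa-\kappa=0$ from a bad post, $1-\kappa$ from a good post, and $-\kappa$ from no post. So its gain is at most $d_i$, with equality under $\sigma$.

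A member $i$ who is not the poster gains $0$ unless it is drafted, when it gains $-x_i$. By rule~3 and \eqref{eq:pi}, the probability of this at the start of the round is $\pi_i$. Its expected gain is thus at most $d_i/n-\pi_ix_i=x_i/(nH)$, with equality under $\sigma$.

An outsider gains $0$ unless it monitors. As monitor, it expects to gain $-\alpha+\beta L=0$ if it checks and reports, $0$ if it does not check, and $-\alpha$ if it checks and withholds. Since its balance is $0$, \eqref{eq:ledger} holds, with equality under $\sigma$.
\end{proof}

To follow the balances under $\sigma$, we compare them with random walks. Let $\xi^0,\xi^1,\ldots$ be independent bits, each equal to $1$ with probability $\beta$, and independent of all other randomness. Let an ordinary poster in round $t$ choose bad exactly when $\xi^t=1$. Write $y^+=\max\{y,0\}$, put $W_i^0=0$, and define
\[
W_i^{t+1}=
\begin{cases}
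W_i^t & \text{if } p^t\ne i,\\
W_i^t+1 & \text{if } p^t=i \text{ and } \xi^t=1,\\
(W_i^t-\eta)^+ & \text{if } p^t=i \text{ and } \xi^t=0.
\end{cases}
\]
We measure a balance on an additive and a multiplicative scale:
\[
\phi(x)=(x-L-1)^+,\qquad \psi(x)=H\ln\max\Bigl\{1,\frac{x}{k+1}\Bigr\}.
\]

\begin{lemma}\label{lem:dominate}
Under $\sigma$, we have $\phi(x_i^t)\le W_i^t$ and $\psi(x_i^t)\le W_i^t$ for all $i$ and $t$.
\end{lemma}

\begin{proof}
Both functions vanish on $[0,L+1]$, so the claim holds at $t=0$. For the inductive step, write $x=x_i^t$ and $x'=x_i^{t+1}$. There are four cases.
\begin{itemize}
\item Agent $i$ is not the poster. Then $x'\in\{x,0,L\}$ and $W_i$ is unchanged.
\item It is the poster, and is an outsider or waiting. Then $x'\le L+1$.
\item Its post is published. It pays at least one token, so $0<x'\le x-\eta$ by Lemma~\ref{lem:invariant}. Since $x\le H$, also $H\ln x'\le H\ln x-\eta$. Hence $\phi(x')\le(\phi(x)-\eta)^+$ and $\psi(x')\le(\psi(x)-\eta)^+$, while $W_i^{t+1}\ge(W_i^t-\eta)^+$.
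\item Its post is reported. Then $\xi^t=1$, so $W_i$ rises by $1$, and $x'=x+d_i\le x+1$. Thus $\phi$ rises by at most $1$. If $x\le k$, then $\psi(x')=0$. If $x>k$, then $x'=(1+1/H)x$, so $\psi$ rises by at most $H\ln(1+1/H)\le1$.\qedhere
\end{itemize}
\end{proof}

The tail bound that we need is a standard one from queueing theory \citep{Kingman70}.

\begin{lemma}\label{lem:tail}
Let $\theta\in(0,1)$ satisfy $\beta/\theta+\theta^\eta\le1$. Conditionally on the whole sequence of posters, $W_1^t,\ldots,W_n^t$ are independent, and $\Pr[W_i^t\ge y]\le\theta^y$ for every real $y$.
\end{lemma}

\begin{proof}
Given the posters, different walks use disjoint sets of bits, so they are independent. The bound is trivial for $y\le0$ and for $t=0$. If it holds at $t$, and $p^t=i$ and $y>0$, then
\[
\Pr[W_i^{t+1}\ge y]\le\beta\theta^{y-1}+\theta^{y+\eta}\le\theta^y .
\]
If $p^t\ne i$, the walk does not move.
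\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:ledger} and~\ref{lem:eq}, $\sigma$ is a perfect public equilibrium with welfare $(n-1)L/(nH)=(1-1/n)\lambda$.

A violation requires an exceptional poster. We show that this event has probability at most $\bar\nu$ in round $t$, conditionally on the sequence of posters. If the poster's balance exceeds $X-1$, then $W^t_{p^t}\ge H\ln\frac{X-1}{k+1}$ by Lemma~\ref{lem:dominate}. By Lemma~\ref{lem:tail}, the probability of this is at most the first term of \eqref{eq:bound}.

If the state is crowded, then at least $s+1$ agents have $W_i^t\ge\phi(k)=\eta L-1$. By Lemma~\ref{lem:tail}, this has probability at most
\[
\binom{n}{s+1}\theta^{(s+1)(\eta L-1)}\le\left(\frac{en}{s+1}\,\theta^{\eta L-1}\right)^{s+1}.
\]
As $n\ge3$ and $\eta<1/3$, we have $s+1>\eta(n-2)/(1+\eta)\ge\eta n/4$. So $en/(s+1)\le11/\eta$ and $s+1\ge\lceil\eta n/4\rceil$. If $11\theta^{\eta L-1}/\eta\le1$, the probability of a crowded state is therefore at most the second term of \eqref{eq:bound}. Otherwise that term exceeds $1$ and there is nothing to prove.

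Finally, fix $\alpha,\kappa,\lambda,\eta$ and let $\theta=2\beta/\eta=\Theta(1/H)$. For large $H$ we have $\theta\le1/2$, so $\theta^\eta\le2^{-\eta}\le1-\eta/2=1-\beta/\theta$. The ratio $X/k$ is a constant greater than $1$, so the first term of \eqref{eq:bound} is $H^{-\Omega(H)}$. The base of the second term is $H^{-\Omega(H)}$, and its exponent is at least $1$.
\end{proof}

Under $\sigma$ there is always exactly one outsider. Lemmas~\ref{lem:ledger} and~\ref{lem:invariant} thus also show that the welfare from any history on the equilibrium path is at least $(1-1/n)(\lambda-\kappa/H)$.

\begin{proof}[Proof of Corollary~\ref{cor:eps}]
Replace rule~2 by the following. An exceptional poster is admitted and pays one token. Its post goes to the monitor and is published unless reported, and a report brings no refund, promotion or draft. Modify $\sigma$ so that exceptional posters submit good posts, and monitors check these too and would report them. Every post is now checked, so there are no violations.

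The proofs of Lemmas~\ref{lem:invariant} and~\ref{lem:dominate} use only that an exceptional poster pays between $1$ and $\kappa$ tokens and, under the prescribed profile, has its post published. So the poster is still exceptional with probability at most $\bar\nu$ in each round.

Apart from its dividend, an exceptional poster now gains $0$ from a good post and $-1$ otherwise. Its monitor gains $-\alpha$ by checking and $0$ otherwise. Inequality \eqref{eq:ledger} therefore still holds for every unilateral deviation, and no strategy gives $i$ more than $\E[x_i^0]/\gamma$. Under the prescribed profile, equality fails only by $\alpha$ for each exceptional post that $i$ monitors. By symmetry among the agents, $i$ monitors such a post in round $t$ with probability at most $\bar\nu/n$. So $\E[U_i]$ falls short of $\E[x_i^0]/\gamma$ by at most
\[
\frac{\alpha\bar\nu}{n(1-\gamma)}=\alpha\bar\nu\,(H+1/n).
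\]
This gives both the equilibrium claim and the welfare bound. For the last claim, note that $H\ge\delta/(1-\delta)$ and that $(H+1)\bar\nu\to0$ uniformly in $n$.
\end{proof}

\subsection{The Optimal Rate}\label{sec:proofmain}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $c=\ln(1/w)$. The first bound of Theorem~\ref{thm:lower} gives $\ln(1/\nu^*(w))\le cH\ln H+O(H)$.

For the other direction, apply Theorem~\ref{thm:upper} with
\[
K=\max\bigl\{1,\sqrt{8c/w}\bigr\},\qquad
\eta=\max\Bigl\{\frac1{\ln H},\frac K{\sqrt n}\Bigr\},\qquad
\lambda=w+\eta,\qquad\theta=2\beta .
\]
For large $n$ and $H$ we have $w+\alpha+4\eta\le1$ and $L\ge wH\ge\max\{\kappa+1,\ln H\}$, so \eqref{eq:params} holds. The welfare is at least $\lambda-1/n\ge w$. Since $\theta\le2/(wH)$, for large $H$ we have
\[
\theta^\eta\le\theta^{1/\ln H}\le(2/w)^{1/\ln H}/e\le1/2=1-\beta/\theta,
\]
so this $\theta$ is allowed.

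As $1/H\le\eta$, we have $\ln\frac{X-1}{k+1}=c-O(\eta)$, which is positive for large $n$ and $H$. Also $\ln(1/\theta)\ge\ln H-O(1)$. Using $\eta\ln H\ge1$, the first term of \eqref{eq:bound} is at most
\[
\exp\bigl(-cH\ln H+O(\eta H\ln H)\bigr).
\]
For the second term, when $H$ is large,
\[
\eta L-1\ge\tfrac34\eta wH,\qquad \ln(1/\theta)\ge\tfrac34\ln H,\qquad
\ln(11/\eta)\le\ln(11\ln H)\le\tfrac1{16}\eta wH\ln H .
\]
Its base is therefore at most $H^{-\eta wH/2}$, and the term itself is at most $H^{-\eta^2nwH/8}\le H^{-cH}$. Since $\eta H\ln H\le H+KH\ln H/\sqrt n$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The second bound of Theorem~\ref{thm:lower} gives $\nu^*(w)=\Omega(1/H)$.

For the upper bound, we check only a fraction of the posts, as AHKL do. Fix $\lambda\in(w,1)$ and $q\in(0,1-1/\kappa]$ with $\lambda+q\alpha<1$. Put $L=\lambda H$, $\beta=\alpha/L$ and $F=((1-q)\kappa-1)/q\ge0$. Change the refund mechanism as follows. Every member with $x_i\ge L$ is ordinary, $D$ contains all members, and the right side of \eqref{eq:pi} is multiplied by $q$. After an ordinary poster has paid its token and submitted, a public coin sends the post to the monitor with probability $q$; otherwise it is published. A reported poster gets no refund and forfeits $F$ further tokens. Promotion, drafting and the strategies are as before.

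Now $n\pi_i\le q\beta$, since $|D\setminus\{p\}|=n-2$ when there is one outsider. A member with $x_i\le L+1$ thus has $d_i\le(\lambda+q\alpha)(1+1/L)$, which is at most $1$ for large $H$. By induction, members' balances stay in $[L-1-F,L+1]$, and so are nonnegative for large $H$.

Apart from its dividend, an ordinary poster gains $0$ from a good post, expects to gain $(1-q)\kappa-1-qF=0$ from a bad post, and gains $-1$ from no post. The probability that member $i$ is drafted is again $\pi_i$, and a monitor again faces a bad post with probability $\beta$. The rest of the proof of Lemma~\ref{lem:eq} is unchanged. By Lemma~\ref{lem:ledger}, we have a perfect public equilibrium with welfare $(1-1/n)\lambda$, which is at least $w$ for large $n$. In each round, a violation has probability at most $\beta=\alpha/(\lambda H)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abreu et~al.(1990)]{APS90}
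D.~Abreu, D.~Pearce, and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica}, 58(5), 1990.

\bibitem[Alechina et~al.(2016)]{AHKL16}
N.~Alechina, J.~Y. Halpern, I.~A. Kash, and B.~Logan. Decentralised norm monitoring in open multi-agent systems. arXiv:1602.06731, 2016.

\bibitem[Alechina et~al.(2018)]{AHKL18}
N.~Alechina, J.~Y. Halpern, I.~A. Kash, and B.~Logan. Incentive-compatible mechanisms for norm monitoring in open multi-agent systems. \emph{Journal of Artificial Intelligence Research}, 62, 2018.

\bibitem[Balseiro et~al.(2019)]{BGS19}
S.~R. Balseiro, H.~Gurkan, and P.~Sun. Multiagent mechanism design without money. \emph{Operations Research}, 67(5), 2019.

\bibitem[Ben-Porath and Kahneman(2003)]{BK03}
E.~Ben-Porath and M.~Kahneman. Communication in repeated games with costly monitoring. \emph{Games and Economic Behavior}, 44(2), 2003.

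\bibitem[Blanchard and Jaillet(2024)]{BJ24}
M.~Blanchard and P.~Jaillet. Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066, 2024.

\bibitem[Conway et~al.(2024)]{opML24}
K.~D. Conway et~al. opML: Optimistic machine learning on blockchain. arXiv:2401.17555, 2024.

\bibitem[Friedman et~al.(2006)]{FHK06}
E.~J. Friedman, J.~Y. Halpern, and I.~A. Kash. Efficiency and Nash equilibria in a scrip system for P2P networks. In \emph{Proc.\ ACM Conference on Electronic Commerce}, 2006.

\bibitem[Friedman and Resnick(2001)]{FR01}
E.~J. Friedman and P.~Resnick. The social cost of cheap pseudonyms. \emph{Journal of Economics and Management Strategy}, 10(2), 2001.

\bibitem[Fudenberg et~al.(1994)]{FLM94}
D.~Fudenberg, D.~Levine, and E.~Maskin. The folk theorem with imperfect public information. \emph{Econometrica}, 62(5), 1994.

\bibitem[Kingman(1970)]{Kingman70}
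J.~F.~C. Kingman. Inequalities in the theory of queues. \emph{Journal of the Royal Statistical Society, Series B}, 32(1), 1970.

\bibitem[Luu et~al.(2015)]{LTKS15}
L.~Luu, J.~Teutsch, R.~Kulkarni, and P.~Saxena. Demystifying incentives in the consensus computer. In \emph{Proc.\ ACM Conference on Computer and Communications Security}, 2015.

\bibitem[Mamageishvili and Felten(2023)]{MF23}
A.~Mamageishvili and E.~W. Felten. Incentive schemes for rollup validators. arXiv:2308.02880, 2023.

\bibitem[Miyagawa et~al.(2008)]{MMS08}
E.~Miyagawa, Y.~Miyahara, and T.~Sekiguchi. The folk theorem for repeated games with observation costs. \emph{Journal of Economic Theory}, 139(1), 2008.

\bibitem[Rahman(2012)]{Rahman12}
D.~Rahman. But who will monitor the monitor? \emph{American Economic Review}, 102(6), 2012.

\bibitem[Spear and Srivastava(1987)]{SS87}
S.~E. Spear and S.~Srivastava. On repeated moral hazard with discounting. \emph{Review of Economic Studies}, 54(4), 1987.

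\bibitem[Teutsch and Reitwie{\ss}ner(2019)]{TR19}
J.~Teutsch and C.~Reitwie{\ss}ner. A scalable verification solution for blockchains. arXiv:1908.04756, 2019.

\bibitem[Zhao et~al.(2024)]{ZCZ24}
Z.~Zhao, X.~Chen, and Y.~Zhou. It takes two: A peer-prediction solution for blockchain verifier's dilemma. arXiv:2406.01794, 2024.

\end{thebibliography}

\end{document}
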